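# FACES AND EXTREME POINTS OF THE LP RELAXATION OF THE CIRCULAR LAYOUT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bozer and Rim (1989) proposed a linear programming relaxation, LP\*, for the unidirectional *Circular Layout Problem* (CLP) and argued that each of its extreme points is a layout. Known facts about linear orderings show that this fails from seven stations on. In this paper we ask what the extreme points and optimal solution sets of LP\* can be, and how many stations it takes to produce them.

We show that every fraction $p/q$ in $[0,1]$ occurs as a normalized slack at an extreme point of LP\* with $O(\sqrt{\log 2q})$ stations. The largest denominator of an extreme point with $n$ stations is therefore $2^{\Theta(n^2)}$. We also show that every nonempty rational polytope in a unit cube, described sparsely with $N$ binary digits, is affinely isomorphic to the optimal set of LP\* for a conserved flow on $O(\sqrt{N\log N})$ stations. Both station counts are best possible in the worst case, up to constant factors. The results carry over to the triangle relaxation of the linear ordering polytope.

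---

The problem of arranging stations around a one-way material handling loop arises in the design of conveyor and guided vehicle systems. Since it is NP-hard (see Kouvelis and Kim 1992), exact procedures depend on relaxations. A natural one, due to Bozer and Rim (1989), takes the clockwise distances between stations as variables and restricts them three stations at a time.

This relaxation has coefficients $0$ and $\pm1$, and its feasible region depends on nothing but the number of stations. Bozer and Rim argued that its slack variables take only two values at extreme points. When such a statement fails, one may still hope for a substitute, such as small denominators or faces of a restricted kind.

In this paper we will show that there is no substitute of either kind. Up to a constant factor in the number of stations, the relaxation is as complicated as determinant and counting arguments allow.

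## 1. PROBLEM DESCRIPTION AND RESULTS

Consider $n\ge3$ stations to be assigned to equally spaced sites on a loop of length $n$. Let $f_{ij}\ge0$ be the flow, and $d_{ij}$ the clockwise distance, from station $i$ to station $j$. The flow matrix $\mathbf F=(f_{ij})$ is *conserved* if in-flow equals out-flow at each station. Written symmetrically, LP\* minimizes $\sum_{i\ne j}f_{ij}d_{ij}$ subject to

$$\sum_{j\ne i}d_{ij}=n(n-1)/2\quad\text{for all } i,\tag{1}$$
$$d_{ij}+d_{ji}=n\quad\text{for all } i\ne j,\tag{2}$$
$$0\le \sigma_{ijk}:=d_{ij}+d_{jk}-d_{ik}\le n\quad\text{for all distinct } i,j,k,\tag{3}$$
$$d_{ij}\ge0\quad\text{for all } i\ne j.\tag{4}$$

Let $\mathcal P_n$ denote the feasible region. We call $\sigma_{ijk}/n$ a *normalized slack*. In a layout it is 0 if a vehicle leaving $i$ reaches $j$ before $k$, and 1 otherwise. Note that $\sigma_{ikj}=n-\sigma_{ijk}$. The *denominator* of a rational point is the least common denominator of its coordinates.

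After an affine change of scale, any rational polytope has the form

$$P=\{x\in[0,1]^k:\ \mathbf Ax\le \mathbf b\},\qquad \mathbf A,\mathbf b\text{ integer}.\tag{5}$$

The *size* of this description is $k$ plus the total number of binary digits in the nonzero entries of $\mathbf A$ and $\mathbf b$. Logarithms are to base 2. We will prove the following.

1. Every fraction $p/q\in[0,1]$ is a normalized slack at an extreme point of $\mathcal P_n$ with $n=O(\sqrt{\log 2q})$, and the largest denominator of an extreme point of $\mathcal P_n$ is $2^{\Theta(n^2)}$ (Theorem 1).
2. As the flow moves linearly between two conserved flow matrices, the optimal value of LP\* can have $2^{\Theta(n^2)}$ linear pieces (Theorem 2). The optimal layout cost has at most $(n-1)!$.
3. Every nonempty polytope (5) of size $N\ge2$ is affinely isomorphic to a face of $\mathcal P_n$ with $n=O(\sqrt{N\log N})$ (Theorem 3). Some polytopes require this many stations, even up to combinatorial equivalence (Theorem 4).

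## 2. LITERATURE REVIEW

The connection between loop layouts and linear orderings is known; see, for example, Hungerländer, Maier, Pachatz and Truden (2020). In the form given in Lemma 1 below, it identifies $\mathcal P_n$ with the triangle relaxation of the linear ordering polytope on $n-1$ elements (Grötschel, Jünger and Reinelt 1985). This relaxation is also called the *generalized transitive tournament polytope*.

Dridi (1980) showed that the relaxation is integral only for five or fewer elements. Hence the assertion in Theorem 2 of Bozer and Rim, that normalized slacks at extreme points are 0 or 1, fails for $n\ge7$. The gap is in their Lemma 5, which applies a fact about dependencies among four rows to arbitrary dependencies. We claim no novelty for this failure.

Borobia (1995) characterized the half-integral extreme points of the relaxation, and Nutov and Penn (1996) constructed a family that is not half-integral. We know of no earlier work that determines the growth of the denominators, or the polytopes that occur as faces.

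Universality theorems are known for other linear programs. De Loera and Onn (2006) represent all rational polytopes as three-way transportation polytopes. Průša and Werner (2015, 2019) give linear-size reductions from general linear programs to several combinatorial relaxations. Our Lemma 9 is the kind of preprocessing used in these papers. Ding, Kyng, Probst Gutenberg and Zhang (2022) encode linear equations by triangles. Spending new stations on each equation, as is usual in such reductions, would give $O(N)$ stations and denominators $2^{\Omega(n)}$. The optimal bounds require that the equations share stations.

For equations alone, such sharing is understood. Kalai (1983) showed that two-dimensional complexes on $n$ vertices can have torsion of order $2^{\Theta(n^2)}$. Newman (2019) realized any finite abelian group $A$ as torsion with $O(\sqrt{\log|A|})$ vertices. These results give large subdeterminants, but they do not make the corresponding basic solutions satisfy the remaining inequalities.

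We borrow three further ideas. The quadratic weights in Lemma 6 are those of Strassen's (1987) degeneration of the matrix multiplication tensor. Lemma 8 uses the switching networks of Beneš (1965). The count in Lemma 2 parallels a bound of Graham, Yao and Yao (1980) for the metric cone; see also Cizma and Linial (2025).

## 3. THE FACES OF THE LP RELAXATION

We will first change coordinates and develop a method for building faces. Subsequently, we will treat a special case, namely banded systems, and then general systems.

### 3.1. Centered Coordinates

For a finite set $V$, let $L(V)$ be the polytope of functions $y$ on $V\times V$ with $y(u,v)=-y(v,u)$ such that, for all distinct $u,v,w$,

$$y(u,v)\le1,\qquad y(u,v,w):=y(u,v)+y(v,w)+y(w,u)\le1.\tag{6}$$

Reversing the order shows that both quantities are also at least $-1$. The substitution $x=(1-y)/2$ gives the usual relaxation of the linear ordering polytope.

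**Lemma 1.** (a) Constraints (4) are redundant, and $\mathcal P_n$ is affinely isomorphic to $L(\{1,\dots,n-1\})$. With the convention $y(i,n)=0$, corresponding points satisfy

$$\frac{\sigma_{ijk}}n=\frac{1-y(i,j,k)}2,\qquad d_{ij}=1+\sum_{k\ne i,j}\frac{\sigma_{ijk}}n.\tag{7}$$

(b) If $V\subseteq V'$, then restriction maps some face of $L(V')$ bijectively onto $L(V)$.

**Proof.** See Appendix.

The same proof shows that (1) and (2) define an affine space of dimension $\nu=(n-1)(n-2)/2$.

**Lemma 2.** Every nonempty face of $\mathcal P_n$ is the optimal set of LP\* for a conserved integer flow matrix with total flow at most $3\nu$. Consequently, $\mathcal P_n$ has at most $2^{5n^2/2}$ nonempty faces.

**Proof.** Given (2), constraints (3) say that $d_{ij}+d_{jk}+d_{ki}\ge n$ for all ordered triples. A nonempty face is obtained by requiring equality in at most $\nu$ of these. Send one unit of flow along $i\to j\to k\to i$ for each such triple. The optimal set is then the given face. There are at most $\binom{n(n-1)+3\nu}{3\nu}\le2^{5n^2/2}$ nonnegative integer flow matrices with total flow at most $3\nu$. ■

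Fixing a coordinate at a fractional value ordinarily gives a slice of $L(V)$ rather than a face. The next lemma fixes quadratically many coordinates with linearly many extra stations.

**Lemma 3.** Let $V\ne\emptyset$, and let values $a(u,v)\in\{0,1/4,1/3\}$ be prescribed for some ordered pairs of distinct stations of $V$. Let $L_a$ be the set of points of $L(V)$ having these values. Let $\Phi$ be a nonempty face of $L_a$ on which $|y(u,v)|\le1/2$ for all $u,v$. Then there are a set $V^*\supseteq V$ with $|V^*|=O(|V|)$ and a face of $L(V^*)$ which restriction maps bijectively onto $\Phi$.

**Proof.** See Appendix.

### 3.2. Triangle Networks

A *network* is a directed graph on a set of stations, with no loops and at most one arc between any two stations. Some arcs are *fixed at* 0, one arc (the *unit arc*) is fixed at 1, and some directed triangles are *marked*. A *solution* assigns a real value $\xi(e)$ to each arc so that:

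- fixed arcs have their required values;
- the sum around **every** directed triangle is nonnegative;
- the sum around every marked triangle is zero.

We say that equations are *imposed at cost* $s$ if the network is enlarged by at most $s$ stations, with no new arc between old stations, so that restriction maps the new solutions bijectively onto the old solutions satisfying the equations. A number is *available* if some arc has that value in every solution.

The *tail pair* of an ordered pair of arcs $(e,e')$ is the ordered pair of their tails, and the *head pair* is defined likewise. The cost in the following lemma depends only on the numbers of tail pairs and head pairs, although the number of equations may be as large as their product.

**Lemma 4.** Let $\Pi$ be a set of ordered pairs of arcs, with set of tail pairs $I$ and set of head pairs $J$. Let $\alpha_i$ $(i\in I)$ and $\beta_j$ $(j\in J)$ be available. Then the equations

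$$\xi(e')=\xi(e)+\alpha_i-\beta_j,\tag{8}$$

one for each $(e,e')\in\Pi$ with tail pair $i$ and head pair $j$, can be imposed at cost $9(|I|+|J|)$. Each new arc has a value of the form $0$, $\pm\alpha_i$, $\pm\beta_j$, $\pm\xi(e')$ or $-\xi(e)-\alpha_i$.

**Proof.** Add stations $(i,2),(i,4),(i,6)$ for each $i\in I$, and $(j,3),(j,5),(j,7)$ for each $j\in J$. Call the second component the *level*. For $(e,e')\in\Pi$ with pairs $i$ and $j$, write $e=(v_0,v_1)$ and $e'=(v_8,v_9)$. For $2\le k\le7$, let $v_k$ be $(i,k)$ if $k$ is even and $(j,k)$ if $k$ is odd.

Add the forward arcs $v_k\to v_{k+1}$ for $1\le k\le7$ and the back arcs $v_{k+2}\to v_k$ for $0\le k\le7$. An arc required by several members of $\Pi$ is added only once. Each back arc depends on $i$ alone or on $j$ alone. Mark the triangles $T_k=(v_k,v_{k+1},v_{k+2})$ for $0\le k\le7$. Since $v_0\ne v_1$ and $v_8\ne v_9$, no opposite arcs are created.

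We claim that every new directed triangle is some $T_k$. An arc between new stations changes the level by $+1$ or $-2$. Arcs from old to new stations enter level 2, 6 or 7. Arcs from new to old stations leave level 2, 3 or 7. There are three cases.

1) The triangle has three new stations. Then its levels are consecutive, and the back arc forces the outer two stations to have the same index. Hence it is some $T_k$.

2) It has two new stations. Then their levels are $(2,3)$ or $(6,7)$. The back arc determines the old station, so the triangle is $T_1$ or $T_6$.

3) It has one new station. This has level 2 or 7, and the triangle is $T_0$ or $T_7$.

Fix the back arcs with $k\ge2$ at 0. Let $\alpha$ and $\beta$ be the values of $v_2\to v_0$ and $v_3\to v_1$, and let $s_k$ be the value of $v_k\to v_{k+1}$. The marked triangles say exactly that

$$s_1=-s_0-\alpha,\qquad s_2=s_0+\alpha-\beta,\qquad s_{k+1}=-s_k\quad(2\le k\le7).$$

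Thus $\xi(e')=\xi(e)+\alpha-\beta$, and the forward arcs are determined.

Shared arcs impose nothing further. The only new forward arcs that can be shared are $v_1\to v_2$ and $v_7\to v_8$. Members of $\Pi$ sharing the former have the same $e$ and $i$, and members sharing the latter have the same $e'$. In both cases they require the same value.

For a single pair, fixing the two remaining back arcs at 0 imposes $\xi(e')=\xi(e)$ at cost 6. We call this *copying* $e$ to $e'$. In the general case, copy an arc of value $\alpha_i$ to $v_2\to v_0$ for each $i$, and an arc of value $\beta_j$ to $v_3\to v_1$ for each $j$. The total cost is $9(|I|+|J|)$. ■

Copying allows us to do arithmetic. To impose $\xi(e)+\xi(e')+\xi(e'')=0$ at constant cost, add a separate marked triangle and copy the three arcs to it. Isolated arcs supply new variables and the constant 0. The following pairs of equations then produce a sum, a difference, or a half:

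$$\begin{aligned}
x+x'+u&=0,& u+0+v&=0&&\text{give } v=x+x';\\
x+0+u&=0,& u+x'+v&=0&&\text{give } v=x-x';\\
x+0+u&=0,& v+v+u&=0&&\text{give } v=x/2.
\end{aligned}\tag{9}$$

No arc used has a larger absolute value than the operands and the result. Starting from the unit arc, an integer of absolute value at most $H$ can therefore be made available at cost $O(\log 2H)$. An arithmetic progression of $m$ such integers costs $O(m+\log 2H)$. All values used in doing so are $O(H)$.

**Lemma 5.** Suppose that a network with $s$ stations has a nonempty solution set $S$, with all values at most $H\ge2$ in absolute value. Then $S$ is affinely isomorphic to a face of $\mathcal P_n$ for every $n\ge c_0(s+\log H)$, where $c_0$ is an absolute constant. If $\theta\in[0,1/2]$ is available, the face can be chosen so that some normalized slack equals $\theta$ throughout it.

**Proof.** First suppose that all values lie in $[-2,2]$. Put

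$$y(u,v)=\frac13-\frac{\xi(u,v)}{12}\ \text{ on arcs},\qquad y(u,v)=0\ \text{ on nonadjacent pairs},\tag{10}$$

and extend $y$ by skew symmetry. On arcs, $y$ lies in $[1/6,1/2]$. If $(u,v,w)$ is not a directed triangle, then one term of $y(u,v,w)$ is nonpositive, so $y(u,v,w)\le1$. If it is a directed triangle, then $y(u,v,w)\le1$ says that its $\xi$-sum is nonnegative.

Prescribe 0 on nonadjacent pairs, $1/3$ on arcs fixed at 0, and $1/4$ on the unit arc. Let $\Phi$ be the face of $L_a$ on which the marked triangles have $y$-sum 1. We have shown that (10) maps $S$ into $\Phi$. Conversely, each $y\in\Phi$ gives the solution $\xi=4-12y$. Hence $S$ is isomorphic to $\Phi$, and $|y|\le1/2$ on $\Phi$. Lemmas 3 and 1 now apply.

In general, let $h$ be the least integer with $2^h\ge\max(H,6)$. Release the unit arc, add a new unit arc, halve it $h$ times, and copy the result to the old unit arc. All other old constraints are homogeneous, so this multiplies the old solutions by $2^{-h}$. The cost is $O(h)$, and the first case applies.

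For the last assertion, let $\tau=12\theta-2$ if $\theta\le1/3$, and $\tau=12\theta-6$ otherwise. Then $|\tau|\le2$. Make $\tau$ available before scaling, at constant cost and with new values in $[-6,6]$. After scaling, recover $\tau$ by doubling $h$ times.

Now add three stations $u,v,w$ with $u$ and $w$ nonadjacent. If $\theta\le1/3$, add $u\to v$ and $v\to w$, and copy $\tau$ to both. Otherwise, add $u\to v$ with value $\tau$ and $w\to v$ with value $-\tau$. All values remain in $[-2,2]$. By (10), $y(u,v,w)$ is $2/3-\tau/6$ in the first case and $-\tau/6$ in the second. Both equal $1-2\theta$, so the normalized slack is $\theta$ by (7). ■

A *three-term system* is a list of constraints, numbered from 0, each of the form $x+x'+x''=0$ or $x+x'+x''\ge0$. The three variables need not be distinct, and some variables are *prescribed* to be 0 or 1. A positive integer $B$ is a *bound* for the system if every variable lies in $[-B,B]$ in every solution.

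We will next place up to $m^2$ constraints on fewer than $4m$ stations. Take stations $X_a$ and $Y_b$ for $0\le a,b<m$, and $Z_c$ for $-2m<c\le0$. The subscript of a station is its *label*. For constraint number $am+b$, put $c=-a-b$ and represent its first, second and third terms by the arcs

$$X_a\to Y_b,\qquad Y_b\to Z_c,\qquad Z_c\to X_a.$$

Mark this triangle if the constraint is an equation. Any two of $a,b,c$ determine the third, so each arc represents exactly one occurrence of a variable. We call this graph the *block*.

The block also contains directed triangles that represent no constraint. By the theorem of Ruzsa and Szemerédi (1978), these cannot be avoided at such a density. We will make them harmless instead. For an arc $e$ from label $u$ to label $v$, define

$$w(e)=3B(u^2+2uv),\qquad\text{so that } |w(e)|\le12Bm^2.\tag{11}$$

Order the occurrences of each variable by constraint number and then by position. The *consistency equations* are

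$$\xi(e')=\xi(e)+w(e')-w(e)\quad\text{for consecutive occurrences } e,e' \text{ of a variable}.\tag{12}$$

**Lemma 6.** Consider a three-term system with bound $B$ and at most $m^2$ constraints. Add an isolated unit arc to its block. Impose (12), and for one occurrence $e$ of each prescribed variable impose that $\xi(e)-w(e)$ has the prescribed value. Then the solution set of the resulting network is affinely isomorphic to that of the system, and the variable occurring at $e$ equals $\xi(e)-w(e)$.

**Proof.** By (12), $x(e)=\xi(e)-w(e)$ depends only on the variable occurring at $e$. Every directed triangle of the block has the form $(X_a,Y_b,Z_c)$. If its arcs are $e,e',e''$, then its sum is

$$3B(a+b+c)^2+x(e)+x(e')+x(e'').\tag{13}$$

The triangles with $a+b+c=0$ give exactly the constraints of the system. Hence each network solution gives a solution of the system. Conversely, a solution of the system has $|x|\le B$, so (13) is nonnegative on all the other triangles. ■

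Each prescribed variable costs $O(\log 2Bm)$ stations. It remains to impose (12) economically.

### 3.3. The Banded Case

A three-term system is *$K$-banded* if it has bound $K$, has at most $K$ prescribed variables, and consecutive occurrences of each variable lie in constraints whose numbers differ by at most $K$.

**Lemma 7.** Fix $K$. The solution set of a $K$-banded system with $N$ constraints is affinely isomorphic to that of a network with $O(\sqrt N)$ stations and values $O(N)$. Any one chosen variable can be made the value of an arc.

**Proof.** Introduce variables $o_1,o_2,o_3$ prescribed to be 0. Replace each constraint on $x+x'+x''$ by the equations

$$x'+o_2+v'=0,\quad o_1+u+v'=0,\quad x''+u'+o_3=0,\quad o_1+u'+v=0,$$

followed by the same constraint on $x+u+v$. Here $u,u',v,v'$ are new variables for this constraint, and the equations give $u=x'$ and $v=x''$. The new system is equivalent to the old one and has bound $K$. Each variable now occurs in only one of the three positions, and consecutive occurrences are at most $5K+4$ constraints apart.

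Form the block with $B=K$ and $m=\max(\lceil\sqrt{5N}\,\rceil,\,5K+4)$. Increasing the constraint number by $\delta\le5K+4$ changes $(a,b)$ by $(0,\delta)$ or $(1,\delta-m)$. Classify the pairs in (12) by position, by $\delta$, and by these two alternatives. There are at most $6(5K+4)$ classes.

Within a class, the labels $(u,v)$ of $e$ become labels $(u+g,v+h)$ of $e'$, for fixed integers $g,h=O(m)$. Hence the class has at most $2m$ tail pairs and $2m$ head pairs. Furthermore,

$$w(e')-w(e)=3B\big[2(g+h)u+g^2+2gh\big]+6Bgv.$$

This has the form $\alpha_i-\beta_j$, where the $\alpha_i$ and the $\beta_j$ lie in arithmetic progressions of $O(m)$ integers of size $O(m^2)$. Make them available and apply Lemma 4. Each class costs $O(m)$ stations, and all values are $O(m^2)$. Lemma 6 gives the isomorphism. To obtain a chosen variable, subtract $w(e)$ from one of its occurrences. ■

**Theorem 1.** There is an absolute constant $c_1$ with the following property. For all integers $0\le p\le q$ with $q\ge1$, and every $n\ge c_1\sqrt{\log 2q}$, some extreme point of $\mathcal P_n$ has a normalized slack equal to $p/q$.

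On the other hand, at every extreme point of $\mathcal P_n$ the normalized slacks and the distances have a common denominator at most $3^{\nu/2}$. Consequently, the largest denominator of an extreme point of $\mathcal P_n$ is $2^{\Theta(n^2)}$.

**Proof.** Since $\sigma_{ikj}=n-\sigma_{ijk}$, we may assume that $p/q\le1/2$. Let $T=\lfloor\log 2q\rfloor$, and let $p_t,q_t$ $(0\le t<T)$ be the binary digits of $p$ and $q$, least significant first. Consider

$$s_0=s_T=0,\qquad 2s_{t+1}=s_t+q_tx-p_t\quad(0\le t<T).\tag{14}$$

The recurrence gives $2^Ts_T=qx-p$. Thus (14) has exactly one solution. In it $x=p/q$, and $|s_t|\le1$ by induction. Write step $t$ as

$$s_t+q_tx+u_t=0,\qquad u_t+p_t+u'_t=0,\qquad u'_t+0+u''_t=0,$$
$$s_{t+1}+s_{t+1}+u''_t=0,\qquad x+1+0\ge0.$$

Here 0 and 1 denote two prescribed variables, $q_tx$ stands for $x$ or 0, and $s_0$ and $s_T$ stand for 0. The last constraint merely makes $x$, 0 and 1 occur in every step. This system is 5-banded and has $5T$ constraints. Lemmas 7 and 5 give a one-point face, that is, an extreme point, with the required slack.

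For the upper bound, use the coordinates $x_{ij}=\sigma_{ijn}/n$ for $i<j<n$. By Lemma 1, the constraints are $0\le x_{ij}\le1$ and $0\le x_{ij}+x_{jk}-x_{ik}\le1$ for $i<j<k<n$. An extreme point solves a nonsingular integer system of order $\nu$ whose rows have Euclidean length at most $\sqrt3$. By Cramer's rule and Hadamard's inequality, the $x_{ij}$ have a common denominator at most $3^{\nu/2}$. By (7), it also serves for all normalized slacks and distances.

Lastly, for large $n$ take $p=1$ and $q=2^{\lfloor n^2/c_1^2\rfloor-1}$. Since $d_{ij}+d_{jk}-d_{ik}=n/q$ for some triple, the extreme point has denominator at least $q/n$. ■

The upper bound shows that the order $\sqrt{\log 2q}$ is necessary for every fraction in lowest terms. Also, by relabeling the stations we may take the slack to be $\sigma_{12n}/n=x_{12}$. Thus $p/q$ is a coordinate of an extreme point of the generalized transitive tournament polytope of order $O(\sqrt{\log 2q})$.

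We will next apply Lemma 7 to a changing product mix. Parametric linear programs with exponentially many breakpoints go back to Murty (1980). The one used here rests on the sawtooth expansion of a parabola, as in Yarotsky (2017).

**Theorem 2.** For every sufficiently large $n$ there are conserved flow matrices $\mathbf F_0,\mathbf F_1$ such that the optimal value of LP\* for $(1-\lambda)\mathbf F_0+\lambda\mathbf F_1$ has $2^{\Omega(n^2)}$ linear pieces on $0\le\lambda\le1$. No pair of flow matrices gives more than $2^{5n^2/2}$ pieces.

**Proof.** The upper bound follows from Lemma 2. Let $\tau(x)=\min(2x,2-2x)$ and $\phi(x)=x(1-x)$. Consider the polytope

$$0\le x_0\le1,\qquad 0\le x_t\le\tau(x_{t-1})\quad(1\le t\le T).$$

By (9), each step can be written with a constant number of three-term constraints. The system is $K$-banded for an absolute constant $K$. By Lemmas 7 and 5, the polytope is isomorphic to a face $\Phi$ of $\mathcal P_n$ for some $T=\Omega(n^2)$.

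We have $4\phi(x)=\tau(x)+\phi(\tau(x))$, and $u+\phi(u)$ increases on $[0,1]$. Hence $4\phi(x_{t-1})\ge x_t+\phi(x_t)$, which yields

$$s:=\sum_{t=1}^T4^{-t}x_t\le\phi(x_0).$$

Equality holds if $x_0=j/2^T$ for an integer $j$ and $x_t=\tau(x_{t-1})$ for all $t$, because then $x_T\in\{0,1\}$.

It follows that the minimum of $(1-2\lambda)x_0-s$ is at least $-\lambda^2$, with equality at all $\lambda=j/2^T$. Since $-\lambda^2$ is strictly concave, no linear piece of the minimum contains two of these points. There are therefore more than $2^T$ pieces.

Extend the objectives for $\lambda=0$ and $\lambda=1$ to affine functions on $\mathcal P_n$. By (7) and $\sigma_{ikj}=n-\sigma_{ijk}$, each is, up to a constant, a nonnegative combination of the sums $d_{ij}+d_{jk}+d_{ki}$. Thus each comes from a conserved flow.

Add to both flows the same large multiple of the flow that Lemma 2 gives for $\Phi$. As there are finitely many extreme points, the optimum then lies in $\Phi$ for every $\lambda\in[0,1]$. The optimal value differs from the above minimum by an affine function of $\lambda$. ■

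### 3.4. The General Case

For a general system, the pairs in (12) follow no pattern. We will route them through switching graphs, using two classical facts.

- (König.) The edges of a bipartite multigraph of maximum degree at most $\Delta$ can be properly colored with $\Delta$ colors.
- (Beneš 1965; see Leighton 1992, Section 3.2.) For every power of two $q\ge2$, there is a simple acyclic directed graph with $q$ inputs, $q$ outputs, and $O(q\log q)$ nodes and edges, in which every one-to-one assignment of inputs to outputs is realized by node-disjoint paths.

**Lemma 8.** Let $M\ge2$ be a power of two, and let $U$ be a set of at most $M$ stations of a network. Let $\Pi$ be a set of ordered pairs of arcs within $U$, in which no arc occurs twice as a first member or twice as a second member. For each pair, let $\kappa(e,e')$ be an integer of absolute value less than $M^4$. Then the equations

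$$\xi(e')=\xi(e)+\kappa(e,e'),\qquad (e,e')\in\Pi,$$

can be imposed at cost $O(M\sqrt{\log M})$. The absolute value of each new arc exceeds the largest one within $U$ by at most $O(M^4)$.

**Proof.** Let $\ell$ be the largest power of two not exceeding $\sqrt{\log M}$, and let $q=M/\ell\ge2$. Identify $U$ with a subset of $Q\times R$, where $|Q|=q$ and $|R|=\ell$. An arc from $(a,r)$ to $(b,r')$ has the *address* $(a,z,b)$, where $z=(r,r')\in R^2$. Call each member of $\Pi$ a *request*, and denote the addresses of its two arcs by $(a,z,b)$ and $(a',z',b')$.

*Intermediate addresses.* Form a bipartite multigraph with an edge from $(z,b)$ to $(z',b')$ for each request. Its degrees are at most $q$, so we can properly color the requests with colors $a^*\in Q$.

For each color $a^*$, form a bipartite multigraph with an edge from $b$ to $b'$ for each request of that color. These requests have distinct pairs $(z,b)$ and distinct pairs $(z',b')$, so the degrees are at most $\ell^2$. Properly color them with second colors $z^*\in R^2$.

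*The switching graph.* Take a Beneš graph with inputs and outputs indexed by $Q$, and give its edges weight 0. Put $h=4\log M$. Append to each output a chain of $h+1$ stages, each consisting of two alternative two-edge routes. One route has only edges of weight 0. The other has one edge of nonzero weight, and these weights are $1,2,\dots,2^{h-1},-2^h$ in the successive stages. The ends of the chains become the outputs.

The resulting graph $\Gamma$ has $O(q\log M)$ nodes and edges. It realizes every partial one-to-one assignment by node-disjoint paths, and each path can be given any integer weight in $[-M^4,M^4)$.

*The arrays.* An *array* consists of new stations called rows and columns, together with some arcs from rows to columns. It contains no triangle. We add three arrays. In the first and third, the rows are the nodes of $\Gamma$ and the columns are indexed by $R^2\times Q$. In the second, the rows are indexed by $Q\times R^2$ and the columns are the nodes of $\Gamma$. Each request receives three paths of $\Gamma$, as shown in Table I.

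**Table I.** The three paths of a request.

| Array | Line used | Input | Output | Weight |
|---|---|---|---|---|
| 1 | column $(z,b)$ | $a$ | $a^*$ | total $\kappa(e,e')$ |
| 2 | row $(a^*,z^*)$ | $b$ | $b'$ | all edges 0 |
| 3 | column $(z',b')$ | $a^*$ | $a'$ | all edges 0 |

By the hypothesis on $\Pi$ and the two colorings, requests using the same line have distinct inputs and distinct outputs. Choose their paths to be node-disjoint. For every node of a path, add the array arc between that node and the line used. Each array arc then belongs to exactly one request.

*The equations.* For each request, list $e$, then its arcs in the three arrays in path order, and then $e'$. Require consecutive arcs to have equal values, except that a step along an edge of $\Gamma$ adds the weight of that edge. These equations determine the array arcs, and eliminating those arcs leaves exactly the desired equations.

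Make 0 and the $O(\log M)$ edge weights available. Then impose the equations by seven applications of Lemma 4, as shown in Table II.

**Table II.** Data that determine the tail and head pairs.

| Steps | Tail pair | Head pair |
|---|---|---|
| $e$ to array 1 | tail of $e$ | $(z,b)$ |
| within array 1 | edge of $\Gamma$ | $(z,b)$ |
| array 1 to array 2 | $(a^*,z^*)$ | $(z,b)$ |
| within array 2 | $(a^*,z^*)$ | edge of $\Gamma$ |
| array 2 to array 3 | $(a^*,z^*)$ | $(z',b')$ |
| within array 3 | edge of $\Gamma$ | $(z',b')$ |
| array 3 to $e'$ | tail of $e'$ | $(z',b')$ |

Each entry has $O(q\ell^2+q\log M)=O(M\sqrt{\log M})$ possible values. The arrays have $O(M\sqrt{\log M})$ stations as well. Each array arc differs in value from the first arc of its request by at most $M^4$, and Lemma 4 bounds the remaining arcs. ■

**Lemma 9.** A nonempty polytope (5) of size $N\ge2$ is affinely isomorphic to the solution set of a three-term system with $O(N)$ constraints, two prescribed variables, and bound $N$.

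**Proof.** See Appendix.

**Theorem 3.** There is an absolute constant $c_2$ such that every nonempty polytope (5) of size $N\ge2$ is affinely isomorphic to a face of $\mathcal P_n$ for every $n\ge c_2\sqrt{N\log N}$. This face is the optimal set of LP\* for a conserved integer flow matrix with total flow at most $3\nu$.

**Proof.** Take the system of Lemma 9. Form its block with $B=N$, choosing $m=O(\sqrt N)$ so that $m^2$ is at least $N$ and at least the number of constraints. Let $M$ be the least power of two with $M\ge4m$.

In (12), each arc is a first member at most once and a second member at most once. By (11), $|w(e')-w(e)|\le24m^4<M^4$. Hence Lemma 8 imposes (12) at cost $O(\sqrt{N\log N})$, with all values $O(N^2)$. The theorem follows from Lemmas 6, 5 and 2. ■

**Corollary 1.** Up to affine isomorphism, the optimal sets of LP\* with conserved flows are exactly the nonempty rational polytopes.

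**Proof.** Optimal sets are faces of a rational polytope. The converse is Theorem 3. ■

The logarithmic factor in Theorem 3 came from the switching graph. We will finally show that no construction can remove it.

**Theorem 4.** For every sufficiently large $N$, some nonempty polytope (5) of size at most $N$ is not combinatorially equivalent to a face of $\mathcal P_n$ for any $n\le\frac18\sqrt{N\log N}$.

**Proof.** Let $k=\lfloor N^{2/3}\rfloor$ and $h=\lfloor N/7\rfloor$. For a graph $G$ on $\{1,\dots,k\}$ with $h$ edges, put

$$P_G=\{x\in[0,1]^k:\ 2x_i+2x_j\le3\text{ for every edge } ij\}.$$

For large $N$, its size is $k+6h\le N$, and it has at most $2k+h\le N$ facets. Each equation $x_i=1$ defines a facet, and the facets $x_i=1$ and $x_j=1$ are disjoint exactly when $ij$ is an edge. Thus $G$ is determined by the combinatorial type of $P_G$ together with an ordered list of $k$ facets. Each type therefore arises from at most $N^k$ graphs.

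For large $N$, the number of graphs is at least $\big(\binom k2/h\big)^h\ge N^{h/3}$. Hence there are at least $N^{h/3-k}\ge N^{N/22}$ types.

Let $n=\lfloor\frac18\sqrt{N\log N}\rfloor$. By Lemma 2, $\mathcal P_n$ has at most $N^{5N/128}<N^{N/22}$ nonempty faces, so some type is missing. By Lemma 1, it is also missing for every smaller $n$. ■

## 4. CONCLUSIONS

In this paper, we determined how complicated the solutions of the Bozer–Rim relaxation can be. With $n$ stations, every fraction in $[0,1]$ with denominator up to $2^{cn^2}$ occurs as a normalized slack at an extreme point. Likewise, every nonempty polytope of size up to $cn^2/\log n$ occurs, up to affine isomorphism, as an optimal set. Here $c>0$ is an absolute constant and $n$ is large. Both orders are best possible, and conservation of flow removes neither phenomenon.

These are worst-case statements about the structure of solutions. They do not address the gap between the LP value and the best layout, or the behavior of randomly generated flows. We have made no attempt to optimize the constants, and the best coefficient of $n^2$ in the exponent of Theorem 1 remains open.

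## Appendix

**Proof of Lemma 1.** (a) Put $z(i,j)=1-2d_{ij}/n$ and $z(i,i)=0$. Then (1) and (2) say that $z$ is skew symmetric with zero row sums. Also $z(i,j,k)=1-2\sigma_{ijk}/n$, so (3) says that all triangle sums of $z$ lie in $[-1,1]$.

Define $y(i,j)=z(i,j)+z(j,n)-z(i,n)$. This is a linear bijection onto the skew symmetric functions with $y(i,n)=0$ for all $i$. Its inverse is

$$z(i,j)=y(i,j)-\frac1n\sum_ky(i,k)+\frac1n\sum_ky(j,k)=\frac1n\sum_{k\ne i,j}y(i,j,k).$$

Both maps preserve triangle sums, and $y(i,j,n)=y(i,j)$. Hence (3) becomes (6), and (7) follows. By (7) and (3), $d_{ij}\ge1$, so (4) is redundant.

(b) Add stations one at a time. For a new station $t$, take the face on which $y(t,u)=1$ for every old station $u$. Since $y(t,u,v)=y(u,v)$, the new triangles impose no further restriction. ■

**Proof of Lemma 3.** We will extend each $y\in\Phi$ by entries that do not depend on $y$, and then show that tight constraints force the entries that matter.

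*The extension.* Add stations $r,s,t$. Put $V_1=V\cup\{r,s\}$ and $V_2=V_1\cup\{t\}$, and set

$$y(r,s)=\tfrac{11}{12},\qquad y(u,r)=y(u,s)=0\ \ (u\in V),\qquad y(t,u)=1\ \ (u\in V_1).$$

Let $\Lambda=\{0,\frac1{12},\frac2{12},\dots,1\}$. A *profile* is a function $p:V_1\to\Lambda$, extended to $V_2$ by $p(t)=\max_{u\in V_1}p(u)$. The *basic* profiles are:

- for each $\lambda\in\Lambda$, the constant profile $c_\lambda$;
- for each $\lambda\in\Lambda\setminus\{1\}$, the profile $g_\lambda$, equal to $\lambda+\frac1{12}$ at $s$ and to $\lambda$ elsewhere on $V_1$;
- the profile $h$, equal to 0 at $r$ and $s$, and to 1 on $V$;
- for each $u\in V$, the profile $p_u$, equal to 0 at $u$, to 1 at $r$ and $s$, to $1-a(u,v)$ at $v$ if the ordered pair $(u,v)$ is prescribed, and to $1/2$ elsewhere on $V$.

Let $W$ be the set of profiles $\max(p,c_\lambda)$ with $p$ basic and $\lambda\in\Lambda$. It contains the basic profiles, is closed under taking the maximum with any $c_\lambda$, and has at most $13(|V|+26)$ members. Regard its members as new stations, and put $V^*=V_2\cup W$.

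Write $p<p'$ if $p\le p'$ pointwise and $p\ne p'$. For $u\in V_2$ and $p,p'\in W$, set

$$y(u,p)=p(u),\qquad y(p,p')=1\ \text{ if } p<p',\qquad y(p,p')=0\ \text{ if } p,p' \text{ are incomparable}.$$

Skew symmetry gives the remaining entries.

*Feasibility.* All entries lie in $[-1,1]$. We will check that all triangle sums do too, according to the number of profiles in the triangle.

1) No profile. Triangles within $V$ are feasible by assumption. A triangle $(t,u,v)$ has sum $y(u,v)$. Every other triangle in $V_2$ has at least two zero entries.

2) One profile. Here $y(u,v,p)=y(u,v)+p(v)-p(u)$. If $u=t$, this lies in $[0,1]$ because $p(t)\ge p(v)$.

Now let $u,v\in V_1$. Replacing $p$ by $\max(p,c_\lambda)$ moves $p(v)-p(u)$ toward 0 without passing it. Since $|y(u,v)|\le1$, it is enough to consider basic profiles. For the pair $(r,s)$, the sum is $11/12$ or 1. For a pair in $V\times\{r,s\}$, it is $p(v)-p(u)$, which lies in $[-1,1]$.

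For a pair in $V$, only the profiles $p_w$ can give a nonzero difference. If $w\notin\{u,v\}$, then both profile values lie in $[1/2,1]$ and $|y(u,v)|\le1/2$, which suffices. If $w=u$, the sum is 1 when $(u,v)$ is prescribed, and is $y(u,v)+1/2\in[0,1]$ otherwise. The case $w=v$ follows by reversal.

3) Two profiles. Here $y(u,p,p')=y(p,p')+p(u)-p'(u)$. This lies in $[0,1]$ if $p<p'$, and in $[-1,1]$ if the profiles are incomparable.

4) Three profiles. A sum above 1 would need two entries equal to 1. These are consecutive around the triangle, so by transitivity the third entry is $-1$ and the sum is 1. Reversal gives the lower bound.

*Forced entries.* Let $\Psi$ be the smallest face of $L(V^*)$ containing all the extended points, and let $z\in\Psi$. Every inequality that is tight at all the extended points is tight at $z$. In particular, $z(t,u)=1$ for $u\in V_1$, and $z(p,p')=1$ for $p<p'$.

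The tight triangles $(t,u,c_\lambda)$ show that $z(u,c_\lambda)$ has the same value, say $\gamma_\lambda$, for all $u\in V_2$. If $p<p'$ and $p(u)=p'(u)$, then the triangle $(u,p,p')$ is tight, so $z(u,p)=z(u,p')$.

Given $p\in W$ and $u\in V_2$, put $\lambda=p(u)$ and $p'=\max(p,c_\lambda)$. Both $p$ and $c_\lambda$ are at most $p'$ and agree with it at $u$. Therefore,

$$z(u,p)=z(u,p')=z(u,c_\lambda)=\gamma_{p(u)}.$$

The tight triangles $(r,s,g_\lambda)$ give $\gamma_{\lambda+1/12}-\gamma_\lambda=1-z(r,s)$, so the $\gamma_\lambda$ form an arithmetic progression. For $u\in V$, the tight triangles $(u,r,p_u)$ and $(r,u,h)$ give

$$z(u,r)+\gamma_1-\gamma_0=1,\qquad -z(u,r)+\gamma_1-\gamma_0=1.$$

Hence $z(u,r)=0$ and $\gamma_1-\gamma_0=1$. The bound $y(u,c_1)\le1$ is tight, so $\gamma_1=1$. It follows that $\gamma_\lambda=\lambda$ for all $\lambda$, and that $z(r,s)=11/12$. Finally, the tight triangles $(u,s,p_u)$ and $(u,v,p_u)$ give $z(u,s)=0$, and $z(u,v)=a(u,v)$ for every prescribed pair.

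Thus the restriction of $z$ to $V$ lies in $L_a$. It also meets with equality every inequality of $L(V)$ that is tight on $\Phi$, so it lies in $\Phi$. Restriction therefore maps $\Psi$ onto $\Phi$.

*The face.* We have shown that all entries are constant on $\Psi$, except possibly those within $V$ and those within $W$. No inequality in (6) contains both a pair within $V$ and a pair within $W$. Omitting the constant entries, we therefore have $\Psi=\Phi\times\Theta$ for a nonempty polytope $\Theta$ in the entries within $W$. For any extreme point $\theta$ of $\Theta$, the set $\Phi\times\{\theta\}$ is a face of $\Psi$, and hence of $L(V^*)$. Restriction maps it bijectively onto $\Phi$. ■
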